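# Non-Linear MDS Codes for Oblivious Updates under Insertions, Deletions and Block Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage node returning from an outage must catch up with the changes made in its absence. In an *oblivious update*, introduced by Nakkiran, Shah and Rashmi, it does so by downloading from up-to-date nodes, although no node has a record of the changes. Their results concern linear codes and one overwritten symbol. We ask how far these results extend to edits that shift the data, such as deleting a symbol and inserting another elsewhere, or moving a block. The message has a fixed length of $B$ symbols of $\mathbb F_q$ and is stored under an $(n,k)$ maximum-distance-separable (MDS) code, with $n>k\ge2$ fixed.

We first show that linear codes are expensive to update. Under every linear MDS code, a node that contacts $k$ others must download $\Omega(B)$ symbols to cope with the move of one symbol. We then prove the existence of non-linear MDS codes, with no extra storage, under which $O(t\log(qB))$ bits from any $k$ nodes suffice after $t$ substitutions and block moves. This holds with zero error whenever $q^{B/k}\ge n$ and $t\le B/\log^2B$, and it is optimal up to a constant factor for $t\le B^{1-\epsilon}$. The codes are not explicit.

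## I. Introduction

Distributed storage systems spread coded data over many nodes, and the data may change while some of these nodes are offline. Nakkiran, Shah and Rashmi [1] asked how much such a *stale* node must download if the system keeps no log. They considered the overwriting of one message symbol. For linear MDS codes they proved that a node contacting $k$ others needs $2k$ symbols, and that this is attainable over large fields. Prakash and Médard [2] treated several overwritten symbols when a single source updates a linear function.

Files are also edited by deleting, inserting and moving data. One such edit can change every coordinate of the message. For a replica this is the problem of document exchange, and $O(t\log(qB))$ bits suffice for $t$ edits [3], [4]. Coded data is harder to update, because an edit shifts the symbols that a parity has added together.

The closest earlier work is that of El Rouayheb, Goparaju, Kiah and Milenkovic [5]. They show that, for a striped parity code, deletions can force communication proportional to the size of a node. They then obtain logarithmic communication by changing the code as the edits arrive, using additional storage to describe the current code. The stored data thus depends on the history of edits, and the users who hold the data supply the updates. We ask whether one fixed MDS code can achieve logarithmic communication using only the other coded nodes.

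The answer depends on linearity. Let $A=B/k$ be the number of symbols in a node.

- Under any MDS code, some node needs $\frac tk\log\frac{(q-1)B}{t}$ bits after $t$ edits (Section III).
- Under any linear MDS code, a node contacting $k$ others needs $(A-1)/4$ symbols when one symbol may have moved. If every node can be contacted and the edit is revealed, some node still needs $\Omega(\sqrt B)$ symbols for the move of a symbol, and $\Omega(B)$ for the move of a block (Section IV).
- If $q^A\ge n$ and $1\le t\le B/\log^2B$, there is an MDS code under which $O(t\log(qB))$ bits from any $k$ nodes suffice (Section V).

The last item is the main result. For binary data and one edit, the optimal download from $k$ nodes is therefore $\Theta(B)$ bits with linear codes and $\Theta(\log B)$ bits with arbitrary codes. The constants depend on $n$. The code depends on $t$, and we do not claim that it is systematic or efficiently computable.

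The construction draws on several known ideas. Cutting a file at places determined by its content is used in file systems [6], and markers play a similar role in ergodic theory [7]. We choose the cuts by deterministic coin tossing [8], as in locally consistent parsing [9]. Agarwal, Chauhan and Trachtenberg [10] reconcile strings through their overlapping fragments. The final colouring step adapts an argument of Orlitsky [3]. Linearity is also known to be costly in the different problem of correcting insertions and deletions in a codeword [11].

## II. Problem Description

### A. Problem Setting

Let $q$ be a prime power, $n>k\ge2$ and $B=kA$. A code assigns to each node $s\in[n]$ a fixed function $g_s:\mathbb F_q^B\to\mathbb F_q^A$, and the node stores $g_s(x)$ when the message is $x$. The code is *MDS* if the contents of any $k$ nodes determine $x$. It is *linear* if $g_s(x)=G_sx$ for matrices $G_s$ over $\mathbb F_q$.

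An *edit* is one of the following two operations.

- A *substitution* changes at most one symbol.
- A *move* turns a concatenation $u_1u_2u_3u_4$ into $u_1u_3u_2u_4$. The blocks may be empty. The move is *short* if $u_2$ or $u_3$ has at most one symbol.

Deleting a symbol and inserting an arbitrary symbol elsewhere amounts to a short move and a substitution. Every edit can be undone by an edit of the same kind.

A stale node $s$ holds $g_s(x)$. The other nodes hold the encoding of a message $x'$ obtained from $x$ by at most $t$ edits. Each contacted node sends one reply, which is an arbitrary function of its contents. Node $s$ must compute $g_s(x')$ for every such pair $x,x'$. The *download* is the sum of the logarithms of the sizes of the reply alphabets.

*Notational conventions:* We write $[r]=\{1,\dots,r\}$ and $\log=\log_2$. A symbol counts as $\log q$ bits. Implicit constants depend only on $n$ unless stated otherwise.

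### B. Example

Take $n=3$ and $k=2$. Suppose the nodes store the first half of the message, the second half, and their sum. Moving the first symbol to position $A$ shifts one half against the other. Node 3 then needs $A-1$ symbols even if it knows the edit (compare [5, Proposition 1]).

A better linear code, for $A$ a perfect square, cuts the message into blocks of length $\sqrt A$ and encodes each successive pair of blocks in this way. A short move leaves all but two pairs either unchanged or shifted by one position. If the move is known, one symbol repairs each shifted pair, so $3\sqrt A$ symbols suffice.

Now let $q=4$, and write each symbol as two bits $(a_i,b_i)$. Let the nodes store the strings $(a_i)$, $(b_i)$ and $(a_i\oplus b_i)$. This MDS code is not linear over $\mathbb F_4$. An edit of the message causes one edit of each stored string, so the stale node has only polynomially many candidates for its new contents.

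Section V overcomes the two limitations of this last code. A binary symbol cannot be split, and the stale node must identify the correct candidate although no other node holds it.

## III. Lower Bound for Arbitrary MDS Codes

A counting argument gives the benchmark for our construction.

**Theorem 1.** *Let $1\le t\le B$. Under any MDS code, some stale node must download at least $\frac tk\log\frac{(q-1)B}{t}$ bits, however many nodes it contacts.*

*Proof.* Fix the stale message. At least $((q-1)B/t)^t$ messages are at Hamming distance $t$ from it, and nodes $1,\dots,k$ together distinguish them. One of these nodes therefore has at least $((q-1)B/t)^{t/k}$ possible new contents for the same stale contents. Each requires a different tuple of replies. ∎

For fixed $\epsilon>0$ and $t\le B^{1-\epsilon}$, this bound is $\Omega(t\log(qB))$, with a constant that also depends on $\epsilon$.

## IV. Lower Bounds for Linear MDS Codes

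Suppose node $s$ downloads $\beta$ symbols, and let $P$ be the permutation matrix of an allowed move. All messages in $\ker G_s$ give the same stale contents, so
$$\dim G_sP(\ker G_s)\le\beta. \tag{1}$$
This remains true if a genie reveals the move to every node and gives the updated nodes the whole message.

We begin with the case of $k$ contacted nodes, which is the case studied in [1].

**Theorem 2.** *Under any linear MDS code, a stale node that contacts $k$ nodes and handles one short move must download at least $(A-1)/4$ symbols.*

*Proof.* Label the contacted nodes $1,\dots,k$, and let $P$ be the cyclic shift by one position. Both $P$ and $P^{-1}$ are short moves. For $i=1,2$, the MDS property gives a linear map $E_i:\mathbb F_q^A\to\mathbb F_q^B$ such that $G_sE_i=I$ and $G_jE_i=0$ for $j\in[k]\setminus\{i\}$. Put
$$M=G_sPE_1,\qquad Z=\{a:G_sPE_2a=Ma\}.$$
The image of $E_1-E_2$ lies in $\ker G_s$, so (1) gives $\dim Z\ge A-\beta$.

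Under the message $E_1a-E_2b$, the reply of node 1 is some function $f_1(a)$ and that of node 2 is some function $f_2(b)$. The other replies are constant. Colour each $a\in Z$ by $(f_1(a),f_2(a))$. There are at most $q^\beta$ colours, so at least $|Z|^2q^{-\beta}\ge q^{2A-3\beta}$ ordered pairs $(a,a')$ have equal colours. At least $q^{A-3\beta}$ of these pairs share one value of $Ma-a'$, and their first components are distinct.

Take two such pairs $(a,a')$ and $(b,b')$, and compare the following situations.

1. The updated message is $E_1a-E_2b$, and the stale message is its image under $P$.
2. The message is $E_1a'-E_2b'$ and has not changed.

In both, the stale node holds $M(a-b)=a'-b'$ and receives the same replies. Its new contents must then agree, which gives $a-b=a'-b'=M(a-b)$. Hence $M-I$ has rank at most $3\beta$.

Now $\mathbb F_q^B=\ker G_s\oplus\operatorname{im}E_1$. The map $G_s(P-I)$ has rank at most $\beta$ on the first summand and at most $3\beta$ on the second. Its total rank is at least $A-1$, since $G_s$ has rank $A$ and $P-I$ has rank $B-1$. Thus $4\beta\ge A-1$. ∎

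The next bound allows any number of contacted nodes.

**Theorem 3.** *Under any linear MDS code, even with the genie, some stale node must download at least*

*(a) $\sqrt{A/(72k)}-1$ symbols to handle one short move;*

*(b) $A/(14k)-1$ symbols to handle one move.*

*Proof.* Let $r$ be the integer part of the largest download in symbols, and put $\rho=3(r+1)$. Let $W_s$ be the row space of $G_s$. Inequality (1) says that $\dim(W_s+W_sP)\le A+r$. Equivalently, $\{v\in W_s:vP\in W_s\}$ has codimension at most $r$ in $W_s$.

For an interval $J\subseteq[B]$, let $W_s[J]$ consist of the vectors of $W_s$ supported in $J$, and let $W_s|_J$ be the projection of $W_s$ onto $J$. We first show that both have dimension close to $|J|/k$.

Partition $[B]$ into consecutive intervals $J_1,J_2=J,J_3$, possibly empty, and let $P_i$ shift $J_i$ cyclically by one position. The vectors $v\in W_s$ with all three $vP_i$ in $W_s$ form a space of dimension at least $A-3r$. The map $v\mapsto(v(P_i-I))_{i=1}^3$ sends this space into $\bigoplus_iW_s[J_i]$. Its kernel has dimension at most 3, since a vector in the kernel is constant on each interval. Therefore $\sum_i\dim W_s[J_i]\ge A-\rho$. Projection onto $J$ kills $W_s[J_1]\oplus W_s[J_3]$, so
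$$\dim W_s|_J\le\dim W_s[J]+\rho. \tag{2}$$

Any $k$ of the spaces $W_s$ have direct sum $\mathbb F_q^B$. For these $k$ nodes, the spaces $W_s[J]$ are independent and the spaces $W_s|_J$ span $\mathbb F_q^J$. By (2), the sum of the $k$ numbers $\dim W_s[J]$ lies between $|J|-k\rho$ and $|J|$. Since $n>k$, we may exchange one node for another, so any two of these numbers differ by at most $k\rho$. Each is then within $(k-1)\rho$ of the average over a $k$-set containing it. Hence
$$\bigl|\dim W_s[J]-|J|/k\bigr|\le k\rho. \tag{3}$$

Fix $W=W_s$ and put $m=6k\rho$. Let $Q$ shift row vectors cyclically one place to the right, and put $r_i=\dim(W+WQ^i)-A$. We claim that
$$A\le4k\rho+4\max_{0\le i<m}r_i. \tag{4}$$
This is immediate if $m\ge B$. Otherwise let $W'=W[\{1,\dots,B-m\}]$. By (3), $\dim W'\ge A-(6+k)\rho\ge A-4k\rho$.

A *pivot* of a subspace is the first non-zero position of one of its vectors. The number of pivots equals the dimension. For $0\le i<m$, the space $W'Q^i\cap W$ has codimension at most $r_i$ in $W'Q^i$. So $j+i$ is a pivot of $W$ for all but at most $r_i$ pivots $j$ of $W'$.

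On the other hand, (2) and (3) show that an interval of length $m$ contains at most $m/k+(k+1)\rho\le3m/4$ pivots of $W$. For each pivot $j$ of $W'$, at least a quarter of the positions $j+i$ are therefore not pivots of $W$. Averaging over $i$ gives $\max_ir_i\ge\frac14\dim W'$, which proves (4).

In case (b), every $Q^i$ is a move. Thus $r_i\le r$ and $A\le14k(r+1)$. In case (a), $r_i\le ir\le18kr(r+1)$, and so $A\le72k(r+1)^2$. ∎

The second code of Section II-B shows that the exponent in (a) cannot be improved in the presence of the genie.

## V. MDS Codes Achieving the Lower Bound

This section meets Theorem 1 up to a constant factor when $t\le B^{1-\epsilon}$. Throughout, we assume $q^A\ge n$ and $1\le t\le B/\log^2B$.

If $B$ is bounded in terms of $n$, we use a Reed–Solomon code over $\mathbb F_{q^A}$ and download $k$ entire nodes, which costs $O(\log q)$ bits. So assume that $B$ exceeds a suitable constant.

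Put $L=\log(qB)$ and $b=\lceil\log B\rceil$. The word *few* will mean at most $2^{O(L)}$. Let $p$ be the characteristic of $\mathbb F_q$, let $e$ be the least integer with $p^e\ge n$, and put $w=ke$. Let $N\ge1$ be the least power of two with
$$N\log q\ge(4w+2)b. \tag{5}$$
Then $N\log q=O(L)$. If $N>1$, then in fact $N\log q=O(\log B)$.

### A. Preliminaries

The first lemma balances a map exactly, using a short list of offsets. Its proof combines Hall's theorem, in the manner of [12], with the expansion of random Cayley graphs [13].

**Lemma 1.** *Let $X$ be a non-empty finite set and $\Gamma$ a finite abelian group. Suppose every fibre of $f:X\to\Gamma$ has size at most $\Lambda$. There are a set $V\subseteq\Gamma$ of size at most $(2\Lambda\log(2|\Gamma|))^{O(1)}$ and a map $v:X\to V$ such that every fibre of $f+v$ has size at most $T=\lceil|X|/|\Gamma|\rceil$.*

*Proof.* Add dummy elements with distinct images until $|X|=T|\Gamma|$. The fibres now have size at most $2\Lambda$, so the image has density at least $1/(2\Lambda)$. By a union bound over random translates, there is a list $V_1$ of $m=\lceil2\Lambda\ln(2|\Gamma|)\rceil$ elements with $f(X)+V_1=\Gamma$.

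Let $\mu$ be the distribution of $f(x)+v_1$ for independent uniform $x\in X$ and $v_1\in V_1$. Its values lie between $1/(m|X|)$ and $2\Lambda/|X|$, so their ratios are at most $C=2\Lambda m$. By Hoeffding's inequality and a union bound, there is a list $V_2$ of $O(C\log(2|\Gamma|))$ elements on which every non-trivial character has an average of modulus at most $C^{-1/2}$. Put $V=V_1+V_2$.

For non-empty $X'\subseteq X$, let $S=f(X')+V_1$ and $S'=\Gamma\setminus(S+V_2)$, with densities $\alpha$ and $\alpha'$. We claim that $\mu(S)\le1-\alpha'$. We may assume $\alpha'>0$, and hence $\alpha<1$. No element of $S+V_2$ lies in $S'$, so Fourier expansion and the Cauchy–Schwarz inequality give
$$\alpha\alpha'\le C^{-1/2}\sqrt{\alpha(1-\alpha)\alpha'(1-\alpha')}.$$
Consequently
$$\frac{\mu(S)}{1-\mu(S)}\le\frac{C\alpha}{1-\alpha}\le\frac{1-\alpha'}{\alpha'},$$
which proves the claim. It follows that $|X'|\le\mu(S)|X|\le T|f(X')+V|$. This is Hall's condition for assigning each $x$ to a point of $f(x)+V$, with capacity $T$ at every point. ∎

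The second lemma bounds the fibres of an additive hash. It uses the exponential potential applied over $\mathbb F_2$ in [14], [15]. We need a version for arbitrary abelian groups.

**Lemma 2.** *Let $h_1,\dots,h_m$ be independent and uniform in a finite abelian group $\Gamma$, and let $\mathcal S$ be a family of subsets of $[m]$. Put*
$$\nu(u)=\Bigl|\Bigl\{S\in\mathcal S:\sum_{i\in S}h_i=u\Bigr\}\Bigr|,\qquad\Psi=\ln\Bigl(\frac1{|\Gamma|}\sum_u2^{\nu(u)}\Bigr).$$
*Then $\Psi\ge0$, $\max_u\nu(u)\le\log|\Gamma|+\Psi/\ln2$, and $\mathbb E\Psi\le|\mathcal S|/|\Gamma|$.*

*Proof.* The first two statements are immediate. We prove the third by induction on $m$. For $m=0$, we have $\Psi=\ln(1+|\mathcal S|/|\Gamma|)$.

For $m>0$, split $\mathcal S$ according to whether a set contains $m$, and delete $m$ from the sets that do. For the two resulting families, $\nu(u)=\nu_0(u)+\nu_1(u-h_m)$. Averaging over $h_m$ alone gives $\mathbb E_{h_m}\exp(\Psi)=\exp(\Psi_0+\Psi_1)$. By Jensen's inequality, $\mathbb E_{h_m}\Psi\le\Psi_0+\Psi_1$, and the induction hypothesis applies. ∎

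The third lemma cuts the message at two scales. The *context* of a position consists of the $14N$ symbols before it, with a blank symbol at positions below 1.

**Lemma 3.** *There is an integer $\kappa=O(\log\log B)$, $\kappa\ge1$, and a rule that divides every message into "pieces" by fine cuts and into "chunks" by coarse cuts. Every coarse cut is a fine cut, and the following hold.*

*(a) For $2\le j\le B$, the presence of each kind of cut just before position $j$ is a fixed function of its context.*

*(b) Every chunk except the last has length at least $N$.*

*(c) A piece longer than $10N$ is determined by its length, its first $2N$ symbols and its last $8N$ symbols.*

*(d) A chunk contains $O(\kappa^2)$ fine cuts, each within distance $2\kappa N$ of one of its ends.*

*Proof.* The *window* at $i$ is $x_i\cdots x_{i+2N-1}$. Let $S_0$ be the set of positions whose window lies inside the message and has no period smaller than $N$. Distinct elements of $S_0$ at distance less than $N$ have different windows, since otherwise that distance would be a period.

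Write $N=2^J$. Suppose $j<J$ and the elements of $S_j$ are at least $2^j$ apart. Join two of them if their distance is less than $2^{j+1}$. This gives a union of paths, properly coloured by the windows, which are strings of $O(\log B)$ bits.

Apply the following step of [8] twice. Each vertex finds the first index at which its colour, written in binary, differs from that of its right neighbour. Its new colour is this index together with its own bit there. A vertex with no right neighbour uses the first index. The colouring stays proper, and at the end there are at most $\kappa=O(\log\log B)$ colours. If $N=1$, there are no such stages, and we take $\kappa=1$.

Let $S_{j+1}$ be the set of vertices whose colour is smaller than those of their neighbours. Its elements are at least $2^{j+1}$ apart. By following decreasing colours, every element of $S_j$ is within distance $\kappa2^{j+1}$ of $S_{j+1}$. Membership of $i$ in $S_{j+1}$ depends only on the elements of $S_j$ within distance $3\cdot2^{j+1}$ and their windows. Thus membership of $i$ in any $S_j$ depends only on the symbols at positions $i-6N,\dots,i+8N-1$.

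Let $I$ be the largest index with $2^I\le N/\kappa$, or $0$ if there is none. Whenever $i+8N\le B$, put a fine cut before position $i+8N$ if $i\in S_I$, and a coarse cut if $i\in S_J$. Statements (a) and (b) follow. The elements of $S_I$ are at least $N/(2\kappa)$ apart, and each is within distance $2\kappa N$ of $S_J$. This gives (d).

For (c), consider a piece occupying positions $i_0,\dots,i_1-1$. No element of $S_I$ lies strictly between $i_0-8N$ and $i_1-8N$. Every element of $S_0$ is at distance less than $2N$ from $S_I$. Hence the windows at $i_0,\dots,i_1-10N$ all have periods smaller than $N$.

Such a window is determined by its first $2N-1$ symbols. Indeed, if two completions have periods $\pi,\pi'<N$, then both end with the symbol at place $2N-\pi-\pi'$. The first $2N$ symbols of the piece therefore determine it up to position $i_1-8N-1$. ∎

### B. Encoding

Each chunk will be represented by a *token* of $O(L)$ bits and a *payload*. The payloads are coded so that a node can cut and paste them. The tokens are stored through a hash of their consecutive pairs. When tokens repeat, the pairs may not determine their order, so we replicate the missing information at every node. Messages with many repeated tokens are rare enough to leave room for this.

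**Step 1: Arrays and shares.** Fix integer matrices $M_1,\dots,M_n$ of size $e\times w$, with entries $O(1)$ and non-zero first columns, any $k$ of which stack to a matrix invertible modulo $p$. If $p\ge n$, take $M_s=(1,s,\dots,s^{k-1})$. Otherwise write a Reed–Solomon code over $\mathbb F_{p^e}$ in an $\mathbb F_p$-basis beginning with the constant polynomial 1, and lift the entries to $\{0,\dots,p-1\}$.

A *stripe* is a vector in $\{0,1\}^w$. An *array* of length $d$ is a sequence of stripes $Z_0,\dots,Z_{d-1}$. We identify it with the integer vector $Z=\sum_i2^iZ_i$, and with the corresponding element of $\mathbb G_d=(\mathbb Z/2^d)^w$. Dropping final stripes is a surjective group homomorphism. The *share* of the array at node $s$ is the integer vector $M_sZ$.

**Step 2: Tokens and payloads.** The *summary* of a piece is the piece itself if its length is at most $10N$. Otherwise it consists of the $10N$ symbols in Lemma 3(c). Write a summary of $\ell_0$ symbols as an array of length $\lceil\ell_0(\log q)/w\rceil$, using a fixed injection for each $\ell_0$.

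The *raw array* of a chunk is the concatenation of the arrays of its pieces. By Lemma 3(d), all but one of these pieces have total length at most $4\kappa N$. For a chunk of length $\ell$, the raw array therefore has at most
$$\min(\ell,14\kappa N)\log q+O(\kappa^2)$$
bits. *Trim* it by dropping its last $h$ stripes, or all its stripes if there are fewer. The value of $h$ is fixed below. Let $d$ be the remaining length.

The *type* of a chunk records $\ell$, $d$, whether the chunk is last, and two contexts. These are the *entry context* of its first position and the *exit context* of the position following it. The number of types is at most some $\Theta=2^{O(L)}$ that does not depend on $h$. We can thus choose $h=O(L)$ so that
$$2^{wd}\le\frac{q^{\min(\ell,14\kappa N)-N}}{B\Theta}\qquad\text{whenever }d>0. \tag{6}$$

Let $Y_\theta$ be the set of words that occur, in some message, as a chunk of type $\theta$. By Lemma 3(a), the type and the word determine the pieces. The trimmed array therefore defines a map $Y_\theta\to\mathbb G_d$. This map is few-to-one. Indeed, the word is determined by its raw array and its fine cuts, and there are $(2\kappa N)^{O(\kappa^2)}\le 2^{O(L)}$ possibilities for the cuts.

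Apply Lemma 1 to this map. It assigns each word one of few offsets. The *payload* of the chunk is its trimmed array plus its offset, computed in $\mathbb G_d$. At most $T_\theta=\lceil|Y_\theta|2^{-wd}\rceil$ words have any given payload. Number these words by distinct elements of $[T_\theta]$.

The *token* of the chunk is its type together with this number. There are few tokens, and a token and a payload determine the chunk.

**Step 3: Pairs and skeleton.** Let $\tau_1,\dots,\tau_r$ be the tokens of $x$, and let $\tau_0$ be a special start token. Put
$$E(x)=\{(\tau_i,\tau_{i+1}):0\le i<r\}.$$
Fix a linear order on all pairs of tokens. Call an index $i$ *repeated* if $\tau_i=\tau_j$ for some $j\ne i$. The indices $0$ and $r$ are never repeated.

The *skeleton* $K(x)$ lists the repeated indices $i$ in increasing order, each with the rank of $(\tau_i,\tau_{i+1})$ in $E(x)$. Together, $E(x)$ and $K(x)$ determine the tokens one after another. At a listed index the rank identifies the next pair. At any other index $i<r$, exactly one pair begins with $\tau_i$.

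If there are $z$ repeated indices, the skeleton takes $\lambda=2bz$ bits. Write it as an array of length $\lambda$, with one bit in the first coordinate of each stripe and zeros elsewhere. Every node's share of this array determines it, since the first column of $M_s$ is non-zero. Let $D$ be the total length of the payloads.

**Lemma 4.** *At most $6B^2q^B2^{-w(D+\lambda)}$ token sequences arise from messages with given $D$ and $z$. Moreover, every message satisfies*
$$w(D+\lambda)\le\Bigl(1-\frac1{28\kappa}\Bigr)B\log q+O(\kappa L). \tag{7}$$

*Proof.* Give a token the weight $2^{wd}q^{-\ell}$. By (6) and Lemma 3(b), a token that is not last has weight at most $q^{-N}$. The tokens of type $\theta$ have total weight at most $|Y_\theta|q^{-\ell}+1/(B\Theta)$. For $d>0$ this follows from (6), and for $d=0$ we have $T_\theta=|Y_\theta|$.

Fix an entry context. By Lemma 3(a), the words that follow it as non-last chunks form a prefix-free set, and each such word determines its type. Kraft's inequality shows that the non-last tokens with this entry context have total weight at most $1+1/B$. Summing over the $B$ possible lengths, the last tokens with this entry context have total weight at most $2B$.

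In a sequence with $z$ repeated indices, at least $u=\lceil z/2\rceil$ tokens copy an earlier token. Choose $r$, choose $u$ such indices, and choose the earlier indices they copy. There are at most $B^{1+2u}$ choices.

For each choice, sum the product of the weights over all sequences, using the fact that each token fixes the entry context of the next. A designated copy contributes a factor of at most $q^{-N}$. Any other non-last token contributes at most $1+1/B$, and the last contributes at most $2B$. By (5), the total over all choices is at most
$$6B^2(B^2q^{-N})^u\le6B^22^{-4wbu}\le6B^22^{-w\lambda}.$$
Each sequence being counted has product of weights $2^{wD}q^{-B}$. This proves the first statement.

For (7), consider a non-last chunk and put $\ell'=\min(\ell,14\kappa N)\ge N$. Its payload has at most $(\ell'-N)\log q$ bits by (6). Its skeleton entry, if it has one, occupies $2wb\le\frac N2\log q$ bits. The sum is at most
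$$(\ell'-N/2)\log q\le\Bigl(1-\frac1{28\kappa}\Bigr)\ell\log q.$$
The last chunk contributes $O(\kappa L)$ bits. ∎

**Step 4: A few-to-one map.** Let $C_1$ be the constant in Lemma 6 below, and put $\Delta=2^{C_1tL}$. The value of $C_1$ affects the field sizes chosen next and the threshold on $B$. It does not affect the constants in the proofs of Lemmas 5 and 6, so this choice is not circular.

Choose fields $F_1,\dots,F_n$ of characteristic $p$ and an integer $a$ such that
$$|F_j|\ge n\Delta^4,\qquad\log|F_j|=O(tL),\qquad p^{ae}\prod_j|F_j|=q^A.$$
To do so, take the smallest fields satisfying the first condition, and increase the degree of $F_1$ by less than $e$. Let $\Gamma'$ be the group of $n$-tuples whose $j$th entry is a polynomial of degree less than $k$ over $F_j$. Put
$$\Gamma=(\mathbb Z/p^a)^w\times\Gamma',\qquad c=\lfloor a\log p\rfloor.$$
Then $|\Gamma|=q^B$ and $2^{wc}|\Gamma'|\ge2^{-w}q^B$.

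We have $wc=B\log q-O(tL)$. Also $tL\le2B\log q/\log B$ and $\kappa L\le2\kappa\log B\log q$. Since $\kappa=O(\log\log B)$, for large $B$ we get $a>0$, and (7) gives $D+\lambda\le c$ for every message.

Assign a hash value in $\mathbb G_c\times\Gamma'$ to each pair of tokens. Let $(H_0(x),H_1(x))$ be the sum of these values over $E(x)$. Form an array $Z(x)$ of length $c$ by concatenating

1. the first $c-D-\lambda$ stripes of $H_0(x)$;
2. the payloads, in order;
3. the skeleton array.

As $2^c\le p^a$, this array is determined by its image in $(\mathbb Z/p^a)^w$. Define $f(x)=(Z(x),H_1(x))\in\Gamma$.

**Lemma 5.** *The hash values can be chosen so that $f$ is few-to-one.*

*Proof.* Choose them independently and uniformly. For each value of $(D,K)$, apply Lemma 2 to the family of sets $E(x)$ that occur with that value. The relevant group is $\mathbb G_{c-D-\lambda}\times\Gamma'$, which has size at least $2^{-w}q^B2^{-w(D+\lambda)}$. Call the resulting potential $\Psi_{D,K}$. Summing first over skeletons with the same $z$, Lemma 4 gives
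$$\mathbb E\sum_{D,K}\Psi_{D,K}\le(c+1)(B+1)\cdot6B^22^w\le2^{O(L)},$$
where we used $c\le B\log q$. Fix hash values for which the sum obeys this bound. The potentials are non-negative, so each of them obeys it too.

Given $f(x)$, there are few choices of $(D,z)$. Each choice reveals the skeleton, the concatenated payloads and the truncated hash. By Lemma 2, few sets $E(x)$ are then possible. Each determines the tokens, hence the individual payloads, and hence $x$. ∎

**Step 5: The stored data.** Apply Lemma 1 to $f$. Since $|\Gamma|=q^B$, we obtain a bijection
$$x\longmapsto f(x)+v(x)=(U_0(x),U_1(x),\dots,U_n(x)),$$
where $v$ takes few values. Here $U_0\in(\mathbb Z/p^a)^w$, and $U_j$ is a polynomial over $F_j$ for $j\ge1$. For each node $s$, put
$$y_s(x)=M_sU_0(x)\in(\mathbb Z/p^a)^e.$$
Using functions $\sigma_j:(\mathbb Z/p^a)^e\to F_j$ specified in the next subsection, alter the constant terms of the polynomials:
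$$\widetilde U_j(x)=U_j(x)+\sigma_j(y_j(x)).$$
Fix $n$ distinct points in each $F_j$, and write $U[s]$ for the value of a polynomial $U$ at the $s$th point. Node $s$ stores
$$\bigl(y_s(x),\ \widetilde U_1(x)[s],\ \dots,\ \widetilde U_n(x)[s]\bigr).$$
This tuple lies in a set of size exactly $q^A$, which we identify with $\mathbb F_q^A$.

### C. Oblivious Update Algorithm and Performance

We first show that one edit leaves few possibilities for the new value of $y_s$. The advice in the next lemma serves only to count these possibilities and is never transmitted.

**Lemma 6.** *There is a constant $C_1$ such that each node $s$ has a fixed procedure, with at most $2^{C_1L}$ possible advice strings, with the following property. Whenever $x'$ is one edit away from $x$, some advice string lets the procedure compute $y_s(x')$ from $y_s(x)$. That string alone determines $U_s(x')-U_s(x)$.*

*Proof.* We describe $O(L)$ bits of advice.

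*Operations on shares.* Let $Z$ have length $d$. The share of a concatenation $ZZ'$ is $M_sZ+2^dM_sZ'$. Conversely, this sum determines $M_sZ$ modulo $2^d$. The entries of $M_sZ$ are $O(2^d)$, so $O(1)$ further bits determine both shares. Adding a known element of $\mathbb G_d$ to $Z$ can be imitated on the share, given $w$ carry bits.

The procedure can thus split, concatenate and translate arrays while knowing only their shares. Each operation costs $O(L)$ bits, including the lengths involved. We shall use $O(1)$ operations.

The advice names $v(x)$ and $v(x')$. From $y_s(x)$ and $v(x)$, the procedure obtains the share of $Z(x)$ modulo $p^a$, and $O(1)$ more bits give the share itself. It splits off the three parts of $Z(x)$ and reads $K(x)$. It remains to produce the shares of the three parts of $Z(x')$.

*Effect of the edit on the cuts.* Write $x$ and $x'$ as concatenations of at most four non-empty segments, which agree up to order apart from a possible substituted segment of length one. If $j$ is the first position of a segment, or $j=B+1$, call $\{j-1,\dots,j+14N-1\}$ a *zone*. A chunk or piece is *stable* if it meets no zone.

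A stable chunk or piece lies in one segment together with its entry context and the position following it. By Lemma 3(a), the stable chunks and pieces of $x$ correspond exactly to those of $x'$. Corresponding chunks have the same tokens and payloads. Within a segment, the stable chunks are consecutive, and so are the stable pieces.

By Lemma 3(b), each message has $O(1)$ unstable chunks. Its unstable pieces form $O(1)$ runs, and all but $O(1)$ of them lie inside zones. Their summaries therefore have $O(N)$ symbols in total, and their arrays have $O(L)$ stripes in total. Trimming removes at most $h$ stripes from each unstable chunk. Hence $D$ changes by $O(L)$.

*Payloads.* Split off the payloads of the unstable chunks of $x$. For each of them, the advice supplies the type, the offset and the trimmed stripes. This gives the share of its raw array.

A stable piece in an unstable chunk of $x'$ comes from an unstable chunk of $x$. Group these pieces by their segment, their old chunk and their new chunk. There are $O(1)$ groups, each consecutive in both messages. The raw arrays of the unstable chunks of $x'$ are therefore assembled from $O(1)$ portions of the old raw arrays and from the runs of unstable pieces. The advice gives the arrays of these runs explicitly.

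The procedure assembles the new raw arrays, trims them and adds the new offsets, which the advice also names. It then concatenates the results with the $O(1)$ runs of stable payloads in their new order.

*Skeleton.* Call an index $i$ *ordinary* if chunks $i$ and $i+1$ are both stable. All but $O(1)$ indices are ordinary. The ordinary indices of $x$ and $x'$ correspond through $O(1)$ translations and carry the same pairs of tokens. Thus $E(x)$ and $E(x')$ differ in $O(1)$ pairs.

The advice gives the translations, the deleted pairs with their old ranks, and the inserted pairs with their new ranks. This determines the new index and rank of every ordinary entry of $K(x)$.

Suppose an ordinary index is repeated in only one of the two messages. Then its token belongs to no other stable chunk, and it does belong to an unstable chunk of $x$ or $x'$. There are $O(1)$ such indices. The advice lists the entries to be removed or added for these indices and for the indices that are not ordinary. This yields $K(x')$, and it shows that $\lambda$ changes by $O(L)$.

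*Hash.* The deleted and inserted pairs determine the changes in $H_0$ and $H_1$. The length $c-D-\lambda$ changes by $O(L)$. The procedure truncates the old hash part to the smaller of the two lengths and adds the known difference. Any missing stripes are taken from the advice.

We now have the share of $Z(x')$, which together with $v(x')$ gives $y_s(x')$. Finally, $U_s(x')-U_s(x)$ is determined by $v(x)$, $v(x')$ and the change in $H_1$. ∎

We can now choose $\sigma_s$. Call $y$ and $y'$ *neighbours* if $y=y_s(x)$ and $y'=y_s(x')$ for some messages at most $t$ edits apart. This relation is symmetric. Let $\mathcal D_s\subseteq F_s$ be the set of values $U_s(x')[s]-U_s(x)[s]$ over all such pairs of messages. Applying Lemma 6 $t$ times shows that every $y$ has at most $\Delta$ neighbours and that $|\mathcal D_s|\le\Delta$.

Choose $\sigma_s$ greedily so that
$$\sigma_s(y')-\sigma_s(y'')\notin\mathcal D_s-\mathcal D_s \tag{8}$$
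whenever distinct $y',y''$ have a common neighbour. At each step, at most $\Delta^2$ earlier choices each forbid at most $\Delta^2$ values. Since $|F_s|>\Delta^4$, a value is always available. This completes the definition of the code.

**Algorithm 1: Oblivious update after $t$ edits**

The stale node $s$ selects any $k$ updated nodes.

**Updated nodes.** Each selected node $u$ sends its stored values $\widetilde U_1(x')[u],\dots,\widetilde U_n(x')[u]$.

**Stale node.**

1. Interpolate $\widetilde U_1(x'),\dots,\widetilde U_n(x')$.
2. Using the stale contents, compute $\xi=\widetilde U_s(x')[s]-\widetilde U_s(x)[s]+\sigma_s(y_s(x))$.
3. Find the neighbour $y'$ of $y_s(x)$ for which $\xi-\sigma_s(y')\in\mathcal D_s$.
4. Store $y'$ and $\widetilde U_1(x')[s],\dots,\widetilde U_n(x')[s]$.

**Theorem 4.** *Let $q^A\ge n$ and $1\le t\le B/\log^2B$. Under the code of this section, every stale node can perform an oblivious update after at most $t$ substitutions and moves by downloading $O(t\log(qB))$ bits in total from any $k$ updated nodes. The implicit constant depends only on $n$.*

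*Proof.* The case of bounded $B$ was treated at the start of the section. Otherwise, run Algorithm 1. By the definition of $\widetilde U_s$,
$$\xi-\sigma_s(y_s(x'))=U_s(x')[s]-U_s(x)[s]\in\mathcal D_s.$$
So $y_s(x')$ passes the test in Step 3, and by (8) no other neighbour does. The download is $k\sum_j\log|F_j|=O(tL)$ bits. ∎

**Theorem 5.** *The code of Section V-B is MDS.*

*Proof.* Each node stores $A$ symbols. Any $k$ of the matrices $M_s$ stack to a matrix invertible modulo $p$, and hence modulo $p^a$. Any $k$ nodes therefore determine $U_0$, and with it every $y_j$. They also determine every $\widetilde U_j$ by interpolation. Subtracting $\sigma_j(y_j)$ gives $U_j$, and the bijection of Step 5 gives $x$. ∎

## VI. Summary and Open Problems

We studied oblivious updates of a fixed-length message under edits that shift its symbols. For fixed $n>k\ge2$ and $\epsilon>0$, large $B$ and $t\le B^{1-\epsilon}$, the optimal download over all MDS codes is $\Theta(t\log(qB))$ bits, over every finite field. This is the same order as for a replica. Linear MDS codes need $\Omega(B)$ symbols for a single block move, and also for a single short move when $k$ nodes are contacted.

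The main remaining problem is to attain this download with polynomial-time encoding and updating. We have not determined the optimal leading constant or its dependence on $n$. For linear codes, it remains open whether the $\Omega(B)$ bound of Theorem 2 holds when more than $k$ nodes are contacted. In that case we have proved only $\Omega(\sqrt B)$.
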